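# Competing with All Comparisons: The Indistinguishability Query with Real Tuples

Claude

*Autonomous unpublished manuscript*

***Abstract*—The indistinguishability query asks for every tuple whose utility is within a factor $1+\epsilon$ of a user's optimum. Lall showed that on some databases it cannot be answered accurately by comparing real tuples, and gave only heuristics for that setting. For linear utilities, we prove guarantees on every database by measuring an algorithm against what unlimited questioning could guarantee on the same database.**

**For $n$ tuples with $d$ attributes, an expected $O(d\log^3(d/\tau)\log n)$ comparisons come within $\tau$ of this benchmark, once its defining inequalities are relaxed by $\tau$. The user may make relative errors of order $\tau/\sqrt d$, up to logarithmic factors. For $b$-bit inputs and error-free users, $\mathrm{poly}(d,b,\log(1/\eta))$ comparisons come within $\eta$ of the unrelaxed optimum. On a sufficiently large, randomly perturbed database, $O(d\log^4 n)$ comparisons give a fixed error-free user the exact answer with high probability.**

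**Narrowing down the whole utility function is harder. For $q$ at least a constant times $d\log(d/\tau)$, we show that $q$ comparisons bring the diameter of the feasible region, in any norm, within a factor $\tilde O(\sqrt d+d^2/q)$ of the corresponding relaxed benchmark. For polynomial $q$ this is tight up to logarithmic factors.**

***Index Terms*—multi-criteria decision-making, user interaction, query complexity**

## I. Introduction

A system that helps a user choose from a large database must learn her preferences from very few questions. Suppose that Bea is looking for an apartment. She cannot say how she weighs floor area against commuting time, but she can choose between two listings. She would like to see every listing that is nearly as good for her as the best one. This is the *indistinguishability query* of Lall [1].

The system should preferably ask Bea only about listings that exist. Lall showed that this can fail: two users may rank a database identically and yet have very different near-optimal sets. The guarantees in [1] therefore use artificial tuples. For real tuples there are two heuristics, MinR and MinD, which try to shrink the set of feasible utility functions.

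That impossibility result concerns one family of databases, on which even the full ranking says too little. On other databases the ranking is very informative, but learning it can take $\Omega(n)$ questions [7]. So the question left open is whether, on a given database, a few comparisons can guarantee as much as all of them.

We show that they can, up to a slack that costs only polylogarithmically many questions. The key is to avoid learning the whole utility function, which we prove to be harder than answering the query.

**Contributions:** All results assume linear utilities and show only real tuples.

- We characterize the best accuracy $\alpha_0$ that unlimited questions can guarantee to all users of a given database. We also define a relaxation $\alpha_\tau$, which tends to $\alpha_0$ as $\tau\to0$.
- We attain accuracy $\alpha_\tau+\tau$ with an expected $O(d\log^3(d/\tau)\log n)$ comparisons and no false negatives (Theorem 1). The user's relative error may be a small constant times $\tau/(\sqrt d\log^{3/2}(d/\tau))$.
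- We show that the impossibility result is fragile. If attribute values are perturbed independently within intervals of length $\sigma$, a fixed error-free user gets the exact answer with probability $1-O(d^3\log n/(\sigma^2n))$ (Theorem 2).
- We solve the problem that MinR and MinD attack, for general seminorms. The best worst-case ratio between the feasible region's diameter after $q$ questions and its relaxed benchmark is $\sqrt d+d^2/q$ (Theorems 3 and 4). This holds up to logarithmic factors, for $q$ from nearly linear to polynomial in $d$ and inverse-polynomial $\tau$.

Our bounds count questions. We do not bound running time.

**Organization:** Section II reviews related work and Section III defines the benchmarks. Section IV answers the query, and Section V treats perturbed databases. Section VI studies the feasible region. Section VII concludes.

## II. Related Work

**Interactive queries.** Interactive regret minimization seeks one near-optimal tuple, using artificial [2] or real [3] tuples. Zhang, Tatti and Gionis [4] find one within $\eta$ of the optimum with $O(d\log^2(d/\eta)\log n)$ real comparisons; see also [5]. These works adapt the method of Kane, Lovett, Moran and Zhang [6], which samples points, sorts them and draws inferences. We use it too. To classify points, however, [6] needs an oracle for their labels. No real comparison supplies the label "near-optimal," and Lemma 1 is our replacement for that oracle.

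**Shrinking the feasible region.** Polyhedral conjoint analysis [9] chooses questions that shrink this region. The splitting index [10], [11] bounds the cost of reducing its diameter in terms of a problem-dependent parameter. Quantitative Helly theorems [12] ask a related non-interactive question, in which all answers are known in advance. Bhatia et al. [8] define a benchmark through utilities that comparisons cannot separate, in a different learning problem.

**User error.** The error model of [1] is a multiplicative form of imprecise comparisons [13]. A loss of $\sqrt d$, and its proof by nearly orthogonal vectors, are familiar from misspecified linear bandits [14].

**Techniques.** Alon, Moran and Moran [15] learn rankings with log-concave weights and a potential averaged over a target cell. Section VI combines a potential of this kind with exponential tilting, as in the entropic barrier [16], and a PAC-Bayes margin argument [18]. We also use sample compression [17], the standard determinant potential from online regression, and the viewpoint of smoothed analysis [19].

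## III. Definitions

Let $D\subset[0,1]^d$ contain $n$ tuples, where $n,d\ge2$. The user has an unknown utility vector $u$ in the simplex $U=\{v\in\mathbb R^d_+:\sum_i v_i=1\}$. Volume is normalized so that $U$ has volume 1. Fix $\epsilon\in(0,1]$ and define
$$\mathrm{gap}_v(p)=\max_{p'\in D}v\cdot p'-(1+\epsilon)\,v\cdot p .$$
This function is convex in $v$ and at most 1. The answer to the query for user $v$ is $\mathcal I_v=\{p\in D:\mathrm{gap}_v(p)\le0\}$.

**Definition 1** ([1])**.** *A set $S\subseteq D$ is an $\alpha$-approximation if $\mathcal I_u\subseteq S$ and $\mathrm{gap}_u(p)\le\alpha$ for all $p\in S$.*

### A. User Interaction

A question displays tuples of $D$. The user may pick any displayed $p$ such that $(1+\delta)u\cdot p\ge u\cdot p'$ for every displayed $p'$. The error $\delta\in[0,1]$ is known, and the choice among permitted answers is adversarial. Our algorithms display two tuples at a time. For $\tau\ge0$, let
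$$H_\tau(p,p')=\{v\in U: v\cdot p'-(1+\delta)\,v\cdot p\le\tau\}.$$
The *feasible region* $\mathcal R$ is the intersection of the sets $H_0(p,p')$ for which $p$ was picked over $p'$.

### B. The Best Possible Accuracy

**Definition 2.** *Users $v,w$ are $\tau$-confusable if, for every pair $p,p'\in D$, one of $H_\tau(p,p')$ and $H_\tau(p',p)$ contains both users.*

These two sets cover $U$. So if $v,w$ are not $\tau$-confusable, there is a pair with $v\notin H_\tau(p,p')$ and $w\notin H_\tau(p',p)$.

**Definition 3.** *Let $\alpha_\tau$ be the maximum of 0 and all values $\mathrm{gap}_v(p)$ such that some $w$ is $\tau$-confusable with $v$ and has $\mathrm{gap}_w(p)\le\tau$. For a given seminorm, let $\Delta_\tau$ be the maximum of $\|v-w\|$ over $\tau$-confusable $v,w$.*

Both benchmarks are specific to the database and worst-case over users. The natural seminorm is $\|x\|_D=\max_{p\in D}|x\cdot p|$. Since $|\mathrm{gap}_v(p)-\mathrm{gap}_w(p)|\le3\|v-w\|_D$, for this seminorm we have
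$$\alpha_\tau\le\tau+3\Delta_\tau. \tag{1}$$

**Observation 1.** *With unlimited questions of any size, the best accuracy that can be guaranteed on $D$ is $\alpha_0$. The best guarantee on the diameter of $\mathcal R$ is $\Delta_0$.*

*Proof.* After all pairs are asked, any two users in $\mathcal R$ are 0-confusable. Thus $\mathcal R$ has diameter at most $\Delta_0$, and $\bigcup_{w\in\mathcal R}\mathcal I_w$ is an $\alpha_0$-approximation.

Conversely, let $v,w$ be 0-confusable. Write $p\succ_vp'$ if $v\cdot p>(1+\delta)v\cdot p'$. Suppose that the union of $\succ_v$ and $\succ_w$ has a cycle, and take a shortest one. It alternates between the two relations, by transitivity. It has length at least 4, by confusability. So it contains $p_1\succ_vp_2\succ_wp_3\succ_vp_4$. Multiplying the first and third inequalities shows that $p_1\succ_vp_4$ or $p_3\succ_vp_2$. Either gives a shorter cycle.

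Hence one linear order extends both relations, and both users may answer every question by that order. Both then remain feasible, and the output for $v$ must contain $\mathcal I_w$. □

**Example:** In the impossibility construction of [1], the tuple $(0,1)$ is near-optimal for one user and has gap 1 for a confusable user. That database has $\alpha_0=1$.

**Observation 2.** *There is a $K=K(D,\epsilon,\delta)$ such that $\alpha_\tau\le\alpha_0+K\tau$ for all $\tau\in[0,1]$. If $\epsilon$, $\delta$ and all attribute values are multiples of $2^{-b}$, then $\log K=O(d(b+\log d))$.*

*Proof.* Fix a winner for every pair, and fix tuples $p,p'$. Consider the triples $(v,w,\tau)\in U\times U\times[0,1]$ such that $\mathrm{gap}_w(p)\le\tau$ and both $v,w$ lie in every $H_\tau(\text{winner},\text{loser})$. They form a polytope. Let $1/K$ be the least positive last coordinate of a vertex of any of these finitely many polytopes.

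A point with last coordinate $\tau$ is a convex combination of vertices, with weight at most $K\tau$ on those whose last coordinate is positive. The linear function $v\cdot p'-(1+\epsilon)v\cdot p$ is at most 1 at those vertices and at most $\alpha_0$ at the others. This proves the first claim. Cramer's rule in dimension $2d+1$ gives the second. □

### C. Tools

From now on $\tau\in(0,1/2]$, $\ell=\ln(2d/\tau)$ and $x_+=\max(x,0)$. The next observation follows directly from the definitions.

**Observation 3.** *The set $N(w,\theta)=(1-\theta)w+\theta U$ has volume $\theta^{d-1}$. If $w\in H_0(p,p')$, then $N(w,\theta)\subseteq H_\theta(p,p')$.*

**Fact 1** ([20], [21])**.** *Marginals of log-concave densities are log-concave. Moreover:*

*(a) A convex set that misses the mean of a log-concave density has probability at most $1-1/e$.*

*(b) A real log-concave variable $Y$ with mean 0 and variance 1 has density at most 1. It satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|>y]\le e^{1-y}$.*

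*(c) A log-concave density on $\mathbb R^2$ with mean 0 and identity covariance is at least a positive absolute constant on the disc of radius $1/9$ about 0.*

## IV. Answering the Query

Set $\eta=\tau/16$. We first decide the fate of one tuple, and then spread a few such decisions to the whole database.

### A. Deciding One Tuple

Suppose we have a nearly optimal tuple $\hat p$. To decide on a tuple $t$, we maintain two convex sets. The set $A$ holds users who might need $t$. The set $B$ holds users for whom including $t$ might be an avoidable error.

If some question separates the two centroids, either answer shrinks one of the sets. If no question does, the centroids certify a lower bound on $\alpha_\tau$, and this also shrinks $B$.

---
**Algorithm 1** Decide($t,\hat p$)

1. Let $A=\{w\in U:\mathrm{gap}_w(t)\le\tau\}$, $B=U$ and $h(v)=v\cdot\hat p-(1+\epsilon)v\cdot t$.
2. While $A$ and $B$ both have volume at least $\eta^{d-1}$, let $a,b$ be their centroids.
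   - If $a,b$ are $\tau$-confusable, replace $B$ by $\{v\in B:h(v)>h(b)\}$.
   - Otherwise, ask a pair with $a\notin H_\tau(p,p')$ and $b\notin H_\tau(p',p)$. If the user picks $p$, intersect $A$ with $H_\tau(p,p')$. If she picks $p'$, intersect $B$ with $H_\tau(p',p)$.
3. Return *drop* if $A$ has volume below $\eta^{d-1}$, and *keep* otherwise.
---

**Lemma 1.** *Algorithm 1 asks $O(d\ell)$ questions. If it drops $t$, then $\mathrm{gap}_u(t)>\tau-\eta$. If it keeps $t$, then $h(u)\le\alpha_\tau+3\eta$.*

*Proof.* Each iteration replaces $A$ or $B$ by a convex subset that misses its centroid. By Fact 1(a), there are $O(d\log(1/\eta))$ iterations.

Let $N=N(u,\eta)$. By Observation 3, it has volume $\eta^{d-1}$ and no answer removes any of its points. If $\mathrm{gap}_u(t)\le\tau-\eta$, convexity gives $N\subseteq A$ initially, and hence throughout. So $t$ is not dropped.

If $t$ is kept, then $B$ has volume below $\eta^{d-1}$, so some $x\in N$ was removed from $B$. This happened in an iteration with confusable centroids $a\in A$ and $b$. Therefore
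$$h(x)\le h(b)\le\mathrm{gap}_b(t)\le\alpha_\tau .$$
Finally, $h$ takes values in $[-2,1]$ on $U$, so $|h(u)-h(x)|\le3\eta$. □

### B. Drawing Inferences

Call a list $x_1,x_2,\dots$ *$\lambda$-sorted* if $u\cdot x_j\ge u\cdot x_k-\lambda$ whenever $j<k$. A sequence $x_1,\dots,x_k$ *covers* a tuple $x$ if, for some $i\le k$,
$$x=x_i+\sum_{j<i}c_jz_j+\eta y,\qquad z_j=x_j-x_{j+1},\qquad \|c\|_2^2+\|y\|_2^2\le1. \tag{2}$$
To form the *skeleton* of a list, start with the empty sequence, scan the list, and append each tuple that is not yet covered. The skeleton of a nonempty list begins with its first tuple and covers the whole list.

**Lemma 2.** *Every skeleton has length at most $k_0=\lceil Cd\ell\rceil$, for an absolute constant $C$. Let $x$ be covered by the skeleton of a list with first tuple $x_1$, and put $\kappa=\lambda(1+\sqrt{k_0})+\eta$. If the list is $\lambda$-sorted, then $u\cdot x\le u\cdot x_1+\kappa$. If its reverse is $\lambda$-sorted, then $u\cdot x\ge u\cdot x_1-\kappa$.*

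*Proof.* Let the skeleton be $x_1,\dots,x_k$, and let $M_i=\eta^2I+\sum_{j<i}z_jz_j^T$. Condition (2) is equivalent to $(x-x_i)^TM_i^{-1}(x-x_i)\le1$. So each tuple appended after the first at least doubles the determinant. The trace gives $\det M_k\le(\eta^2+k)^d$. Hence $2^{k-1}\le(1+k/\eta^2)^d$, and $k=O(d\ell)$.

Suppose the list is $\lambda$-sorted, and put $m_j=\min_{r\le j}u\cdot x_r$. Then $m_j\le u\cdot x_j\le m_j+\lambda$. So $u\cdot z_j$ is within $\lambda$ of the nonnegative number $m_j-m_{j+1}$. In (2) we have $|c_j|\le1$, $\|c\|_1\le\sqrt{k_0}$ and $|u\cdot y|\le1$. Thus
$$u\cdot x\le(m_i+\lambda)+(m_1-m_i)+\lambda\sqrt{k_0}+\eta=u\cdot x_1+\kappa .$$
The last claim is the same argument applied to $-u$. □

### C. The Algorithm

Let $m=\lceil C'k_0\log k_0\rceil=O(d\ell^2)$, where $C'$ is a large constant. The first pass below finds $\hat p$, and the second answers the query.

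---
**Algorithm 2** Sieve($D,\epsilon,\delta,\tau$)

1. Form $D'$ by choosing one representative tuple from each occupied cell of a grid of side $\eta$.
2. Make two passes. Each starts with $\mathcal C=D'$ and repeats the following round until $\mathcal C$ is empty.
   - Draw $m$ independent uniform samples from $\mathcal C$. Merge-sort them by asking the user, best first, into $y_1,\dots,y_m$.
   - In pass 1, set $i=0$. In pass 2, binary search with Decide for an $i$ such that $y_i$ is kept (or $i=0$) and $y_{i+1}$ is dropped (or $i=m$).
   - Let $X^+$ be the skeleton of $y_i,\dots,y_1$, and $X^-$ the skeleton of $y_{i+1},\dots,y_m$.
   - If they jointly cover less than half of $\mathcal C$, discard the round.
   - Otherwise, record $y_1$ as a *leader* in pass 1, or *mark* the tuples of $\mathcal C$ covered by $X^+$ in pass 2. Remove all covered tuples from $\mathcal C$.
3. Between the passes, merge-sort the leaders and let $\hat p$ be the first.
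4. Return the tuples of $D$ whose representatives are marked.
---

The binary search maintains a kept left endpoint and a dropped right endpoint. It does not need the decisions to be monotone.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every database, every $\epsilon\in(0,1]$ and every $\tau\in(0,1/2]$. If $\delta\le c\tau/(\sqrt d\,\ell^{3/2})$, then Algorithm 2 returns an $(\alpha_\tau+\tau)$-approximation with probability 1. It asks an expected $O(d\ell^3\log n)$ pairwise questions about real tuples.*

*Proof.* We first count questions. The two skeletons are specified by two sequences of sample indices, for which there are at most $(m+1)^{2k_0}$ choices. Fix a choice and condition on the samples it names. If the resulting sequences cover less than half of $\mathcal C$, they cover all the other samples with probability at most $2^{2k_0-m}$.

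The actual skeletons do cover all samples. So, whatever the user answers, a round is discarded with probability at most $(m+1)^{2k_0}2^{2k_0-m}\le1/2$. Each pass has at most $1+\log_2|D'|$ rounds that are not discarded. A round costs $O(m\log m+d\ell\log m)=O(d\ell^3)$ questions.

We turn to accuracy. A picked tuple has utility at most $\delta$ below that of the tuple it beat. Merging two $\lambda$-sorted lists therefore gives a $(\lambda+\delta)$-sorted list. Indeed, if $x$ is output before a tuple $y$ of the other list, then $x$ beat $y$ or a predecessor of $y$.

Since $|D'|\le(2/\eta)^d$, there are at most $m$ leaders. So every sorted list in the algorithm is $\lambda$-sorted with $\lambda=\delta\lceil\log_2m\rceil$. For small $c$ we have $\lambda(1+\sqrt{k_0})\le\eta$, and hence $\kappa\le2\eta$. Passing from a representative to another tuple in its cell costs a further $\eta$.

In pass 1, Lemma 2 shows that every tuple has utility at most $3\eta$ above that of some leader. Thus
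$$\max_{p\in D}u\cdot p\le u\cdot\hat p+4\eta .$$

If $p$ is omitted from the output, then $u\cdot p\le u\cdot t+3\eta$ for a dropped tuple $t$. By Lemma 1, $\mathrm{gap}_u(p)>\tau-7\eta>0$, so $p\notin\mathcal I_u$.

If $p$ is output, then $u\cdot p\ge u\cdot t-3\eta$ for a kept tuple $t$. By Lemma 1,
$$\mathrm{gap}_u(p)\le\mathrm{gap}_u(t)+6\eta\le h(u)+10\eta\le\alpha_\tau+13\eta. \qquad\square$$

Taking $\tau=\eta'/(K+1)$ in Observation 2 removes the relaxation on bounded-precision inputs, where also $\log n=O(db)$.

**Corollary 1.** *Let $\delta=0$, and let $\epsilon$ and all attribute values be multiples of $2^{-b}$. For any $\eta'\in(0,1/2]$, an expected $\mathrm{poly}(d,b,\log(1/\eta'))$ real comparisons give an $(\alpha_0+\eta')$-approximation.*

## V. Perturbed Databases

We now show that a little randomness in the data makes the benchmark tiny. Call a database *$\sigma$-perturbed* if its tuples are independent and each is uniform in its own axis-parallel cube of side $\sigma$ inside $[0,1]^d$. An adversary may place the cubes.

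The $n^2$ possible comparisons then locate the user to precision about $1/n^2$. The nearest tuple is typically about $1/n$ from the threshold, so this precision is enough for an exact answer.

**Theorem 2.** *Let $\delta=0$ and $\tau=n^{-2}$. Let $D$ be $\sigma$-perturbed with $n\ge Cd\ln n/\sigma$, for a large absolute constant $C$. With probability at least $1-1/n$,*
$$\alpha_\tau=O\!\left(\frac{d^{5/2}\ln n}{\sigma n^2}\right).$$
*For each user fixed before the perturbation, Algorithm 2 returns exactly $\mathcal I_u$ with probability $1-O(d^3\ln n/(\sigma^2n))$. It asks an expected $O(d\log^4n)$ questions.*

*Proof.* Put $\theta=C_1d^{3/2}\ln n/(\sigma n^2)$ and $r=\sigma/200$. Here $C_1$ is a large constant, and $C$ is large relative to $C_1$.

Fix $v,w\in U$ forming an angle $2\psi\ge2\theta$. Choose orthonormal $e,e'$ such that $v,w$ point along $e\cos\psi\pm e'\sin\psi$. For tuple $p_i$, write $X_i=e\cdot p_i$ and $Y_i=e'\cdot p_i$.

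Cover $[-\sqrt d,\sqrt d]$ by $G=\lceil2\sqrt d/r\rceil$ disjoint intervals of length $r$. Split each into $L=\lceil4/\theta\rceil$ equal bins. Call $p_i$ *red* if $\lfloor Y_i/r\rfloor\equiv0\pmod4$, and *blue* if $\lfloor Y_i/r\rfloor\equiv2\pmod4$.

Suppose a red and a blue tuple have their $X$-values in the same bin. These values differ by at most $r\theta/4$, while their $Y$-values differ by at least $r$. Since $\sin\psi\ge\theta/2$ and $\|v\|_2,\|w\|_2\ge1/\sqrt d$, the users order this pair oppositely, each with margin at least $r\theta/(4\sqrt d)\ge3\tau$.

To find such a pair, let $k=\lfloor n/(4G)\rfloor=\Theta(n\sigma/\sqrt d)$. The assumption on $n$ gives $1\le k\le L/2$. Form disjoint groups of $2k$ tuples whose means $\mathbb EX_i$ lie in a common interval. At least $n/2$ tuples can be grouped. By Fact 1(c), a grouped tuple has a specified color and lands in a specified bin of its interval with probability $\Omega(1/L)$.

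Reveal the first $k$ tuples of each group one at a time. With constant conditional probability, each is red and lands in a bin of its interval not yet hit by a red tuple of its group. By a Chernoff bound, the number of such red bins, summed over groups, is $\Omega(n)$ except with probability $e^{-\Omega(n)}$.

Now reveal the remaining tuples. The probability that none is blue and in a red bin of its group is
$$\exp(-\Omega(nk/L))=\exp(-\Omega(C_1d\ln n)).$$

Take a union bound over pairs from a $\tau$-net of $U$ in the $\ell_1$ norm, with at most $(3/\tau)^d$ points. Moving a user to a net point changes a margin by at most $\tau$. So with probability at least $1-1/n$, any two $\tau$-confusable users have net points at an angle below $2\theta$.

The affine hull of $U$ is at distance $1/\sqrt d$ from the origin, and points of $U$ have norm at most 1. Such net points are therefore within Euclidean distance $2\sqrt d\,\theta$. As $\|\cdot\|_D\le\|\cdot\|_1$, we get $\Delta_\tau\le2d\theta+2\tau$. Then (1) gives
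$$\alpha_\tau+\tau\le\alpha:=6d\theta+8\tau .$$

On this event, the output equals $\mathcal I_u$ unless some tuple has gap in $(0,\alpha]$. A positive gap of $p_i$ equals $\max_{j\ne i}u\cdot p_j-(1+\epsilon)u\cdot p_i$. Given the other tuples, $u\cdot p_i$ has density $O(\sqrt d/\sigma)$ by Fact 1(b). Such a tuple thus exists with probability $O(n\alpha\sqrt d/\sigma)$, as claimed. Finally, $\ell=O(\log n)$. □

## VI. Narrowing Down the Utility Function

MinR and MinD try to make all of $\mathcal R$ small. Cutting through centroids controls standard deviations, but a convex body can extend about $d$ standard deviations from its centroid. The questions that expose a distant user may also be rare. We show that when they are rare, the user lies far beyond their hyperplanes. An exponential tilt exploits this distance without measuring it.

Fix a seminorm and write $\Delta=\Delta_\tau$. Its *dual ball* is the set of vectors $\phi$ with $|\phi\cdot x|\le\|x\|$ for all $x$. Fix a symmetric, finitely supported distribution $\nu$ on the dual ball, to be chosen later.

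### A. The Algorithm

We maintain a log-concave probability density $f$ on $U$, with mean $c$. An ordered pair $(p,p')$ is *decided* if $c\notin H_\tau(p',p)$. For such a pair, define
$$g(x)=x\cdot p'-(1+\delta)x\cdot p-\tau,\qquad \tilde g(x)=(1+\delta)x\cdot p'-x\cdot p+\tau .$$
On $U$ we have $H_\tau(p,p')=\{g\le0\}$, $H_\tau(p',p)=\{\tilde g\ge0\}$ and $\tilde g-g\ge2\tau$. Since $\tilde g(c)<0$, the number $\beta=-g(c)$ exceeds $2\tau$.

The pair's *vector* is the $a\in\mathbb R^d$ with $a\cdot x=g(x)/\beta$ on $U$. It satisfies $a\cdot c=-1$ and $\|a\|_\infty\le2/\tau$.

---
**Algorithm 3** Tilt($D,\delta,\tau,\nu,T$)

Start with $f=1$ and $M=I$. Repeatedly perform the first applicable step below, and renormalize $f$. Stop after $T$ probe steps, or when no pair is decided.

1. *Cut step.* If a decided pair has $\Pr_f[g>0]\ge1/5$, ask it. Restrict $f$ to $H_\tau(\text{winner},\text{loser})$.
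2. *Design step.* If a decided pair has $a^TM^{-1}a>1$, ask it and add $aa^T$ to $M$.
   - If the user picks $p$, multiply $f$ by $\exp(-g/(180\beta))$.
   - If she picks $p'$, multiply $f$ by $\mathbf 1[\tilde g\ge0]\exp((2\tilde g-g)/(180\beta))$.
3. *Probe step.* Ask the decided pair selected in Lemma 5. If the user picks $p$, leave $f$ unchanged. Otherwise update $f$ as in step 2.
---

Each update preserves log-concavity. For $w$ in the final feasible region, let $\bar w$ be the centroid of $N(w,\tau)$.

**Lemma 3.** *There is an integer $\Lambda=O(d\ell)$ such that the algorithm makes at most $\Lambda$ cut steps and $\Lambda$ design steps, and every $w\in\mathcal R$ satisfies*
$$1+\sum_{\text{design steps}}|a\cdot\bar w|\le\Lambda,\qquad\sum_{\text{probe steps}}(a\cdot\bar w)_+\le\Lambda .$$
*Moreover, at each probe step, every decided pair has $a\cdot\bar w\le\Lambda$.*

*Proof.* Each design step at least doubles $\det M$. After $k$ such steps, $2^k\le(1+4k/\tau^2)^d$, so $k=O(d\ell)$.

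Let $N=N(w,\tau)$, which stays in the support of $f$ by Observation 3. Let $\Psi$ be the average of $\ln f$ over $N$. Initially $\Psi=0$. For any probability density, Jensen's inequality gives
$$\Psi\le\ln(1/\mathrm{vol}\,N)\le d\ell .$$

A cut step retains mass at most $4/5$, by its condition or by Fact 1(a). So it raises $\Psi$ by at least $\ln(5/4)$.

Now suppose no cut step applies. Fact 1(b) gives $\Pr[Y>y]\ge1/e-y$ for $y\ge0$. Hence an affine function with mean in $[-\beta,0]$ that is positive with probability below $1/5$ has standard deviation at most $6\beta$. This applies to $g$ and to $g-\tilde g$.

Thus each $G\in\{g,-g,2\tilde g-g\}$ has mean at most $\beta$ and standard deviation at most $18\beta$. Let $Y$ be its standardization, or 0 if $G$ is constant. Then
$$\frac{G}{180\beta}\le\frac1{180}+\frac{Y_+}{10},\qquad \mathbb E\,e^{Y_+/10}-1\le\int_0^\infty\frac{e^{y/10}}{10}\,e^{1-y}\,dy=\frac e9 .$$
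Multiplying $f$ by $e^{G/(180\beta)}$ therefore gives total mass at most $e^{1/180}(1+e/9)<e$. If we also restrict to $\{\tilde g\ge0\}$, which misses $c$, the mass is at most $e^{1/180}(1-1/e+e/9)<1$.

If the user picks $p$, then $-g=|g|$ on $N$. If she picks $p'$, then $2\tilde g-g=\tilde g+(\tilde g-g)\ge|g|$ on $N$. So a design step changes $\Psi$ by at least $|a\cdot\bar w|/180-1$, and a probe step by at least $(a\cdot\bar w)_+/180$.

Summing these changes proves the displayed inequalities. Taking $w=u$ also bounds the number of cut steps in every partial run.

Finally, $\Psi\ge-O(d\ell)$ at all times. At a probe step, multiplying $f$ by $e^{g/(180\beta)}$ for any decided pair and renormalizing would change $\Psi$ by at least $a\cdot\bar w/180-1$. The result cannot exceed $d\ell$, which proves the last claim. □

Let $c_t$ be the mean of $f$ at the $t$-th probe step.

**Lemma 4.** *At probe step $t$ there is a distribution $\mu_t$ on decided pairs such that, for all $x\in U$,*
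$$\mathbb E_{\phi\sim\nu}\big(\phi\cdot(x-c_t)-3\Delta\big)_+\le\Delta\,\mathbb E_{i\sim\mu_t}(a_i\cdot x-2)_+ .$$

*Proof.* Let $P$ be the set of $x\in U$ with $a_i\cdot x\le0$ for every decided pair $i$. It contains $c_t$.

Every $x\in P$ is $\tau$-confusable with $c_t$. On a decided pair, both lie in $H_\tau(p,p')$. On a pair decided in neither direction, $c_t$ lies in both halfspaces.

So for $\phi$ in the dual ball, $\phi\cdot(x-c_t)\le\Delta$ on $P$. Linear programming duality gives multipliers $\lambda_i\ge0$ with
$$\phi\cdot(x-c_t)\le\Delta+\sum_i\lambda_i\,a_i\cdot x\qquad\text{for all }x\in U.$$
Substituting $x=c_t$ shows that $\sum_i\lambda_i\le\Delta$. Normalize the multipliers to a distribution $\mu_\phi$, chosen arbitrarily if they all vanish. Then
$$\phi\cdot(x-c_t)\le\Delta+\Delta\,\mathbb E_{\mu_\phi}(a_i\cdot x)_+\le3\Delta+\Delta\,\mathbb E_{\mu_\phi}(a_i\cdot x-2)_+ .$$
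Let $\mu_t$ be the mixture of the $\mu_\phi$ under $\nu$. □

We need a single question to stand in for $\mu_t$, simultaneously for all users who remain feasible. The design steps make this possible.

**Lemma 5.** *For $T\ge\max(\Lambda,3)$, the probes can be selected deterministically so that every $w\in\mathcal R$ satisfies*
$$\sum_{t=1}^T\mathbb E_{i\sim\mu_t}(a_i\cdot\bar w-2)_+=O(\Lambda\log^2T).$$

*Proof.* For $x\in U$, let $z(x)\in\mathbb R^{d+\Lambda}$ list the coordinates of $x$, then the values $a\cdot x$ for all design steps in order, then zeros. Lemma 3 gives $\|z(\bar w)\|_1\le\Lambda$.

At probe step $t$, each decided pair has $a_i^TM^{-1}a_i\le1$. So $a_i$ is a combination of the standard basis vectors and the earlier design vectors, with coefficients of Euclidean norm at most 1. Pad these coefficients with zeros to obtain $y_{ti}$. This vector is known at that step, and $a_i\cdot x=y_{ti}\cdot z(x)$.

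Let $h$ range over the $J=O(\log\Lambda)$ powers of two in $[1,\Lambda]$. Let $\pi_h$ be the distribution on $\mathbb R^{d+\Lambda}$ with density proportional to $e^{-\|z\|_1/b_h}$, where $b_h=h/(2\ln T)$. Writing $i_r$ for the $r$-th probe, define
$$\chi^h_{ti}(z)=\mathbf 1[y_{ti}\cdot z\ge2h],\qquad\rho^h_t(z)=\mathbb E_{i\sim\mu_t}\chi^h_{ti}(z),$$
$$\Phi_t=\sum_h\mathbb E_{z\sim\pi_h}\exp\sum_{r\le t}\Big(\tfrac12\rho^h_r(z)-\chi^h_{ri_r}(z)\Big).$$
For each $z$ and $h$,
$$\mathbb E_{i\sim\mu_t}e^{-\chi^h_{ti}}=1-(1-1/e)\rho^h_t\le e^{-\rho^h_t/2}.$$
Some choice of $i_t$ therefore has $\Phi_t\le\Phi_{t-1}$. We select it, so that $\Phi_T\le\Phi_0=J$.

Fix $h$ and $z=z(\bar w)$, and let $\zeta\sim\pi_h$. Shifting by $z$ changes the density of $\pi_h$ by a factor of at most $e^{\Lambda/b_h}$. Jensen's inequality then gives
$$\sum_t\mathbb E_\zeta\Big[\tfrac12\rho^h_t(z+\zeta)-\chi^h_{ti_t}(z+\zeta)\Big]\le\ln J+\frac{\Lambda}{b_h}. \tag{3}$$
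Since $\zeta$ is symmetric, $\mathbb E_\zeta\rho^h_t(z+\zeta)\ge\frac12\Pr_{\mu_t}[a_i\cdot\bar w\ge2h]$.

For $\|y\|_2\le1$ we have $\mathbb E\,e^{y\cdot\zeta/(2b_h)}=\prod_j(1-y_j^2/4)^{-1}\le2$. Hence $\Pr[y\cdot\zeta\ge h]\le2/T$, and
$$\mathbb E_\zeta\chi^h_{ti_t}(z+\zeta)\le(a_{i_t}\cdot\bar w)_+/h+2/T .$$
Substitute both estimates in (3). Lemma 3 and $h\le\Lambda$ give
$$\sum_t\Pr_{\mu_t}[a_i\cdot\bar w\ge2h]=O(\Lambda\ln T/h).$$
Because $a_i\cdot\bar w\le\Lambda$, we have $(a_i\cdot\bar w-2)_+\le\sum_h2h\,\mathbf 1[a_i\cdot\bar w\ge2h]$. Summing over the $J$ scales finishes the proof. □

**Theorem 3.** *Fix any database, any seminorm, $\delta\in[0,1]$ and $\tau\in(0,1/2]$. Let $q\ge Cd\ell$ for a large absolute constant $C$, and put $\gamma=d\ell\log^2q/q$. A deterministic algorithm asks at most $q$ pairwise questions about real tuples and leaves*
$$\mathrm{diam}\,\mathcal R=O(\sqrt d+d\gamma)\,\Delta_\tau .$$
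*The factor improves to $O(\sqrt d(1+\gamma))$ for the Euclidean norm (the objective of MinD), and to $O(1+d\gamma)$ for the maximum norm (the objective of MinR).*

*Proof.* Run Algorithm 3 with $T=\lfloor q/2\rfloor$. It asks at most $T+2\Lambda\le q$ questions. If it stops because no pair is decided, all users are $\tau$-confusable with $c$, and $\mathrm{diam}\,U\le2\Delta$.

Otherwise, take $w\in\mathcal R$ and put $x=\bar w-\frac1T\sum_tc_t$. Lemmas 4 and 5, convexity, and the symmetry of $\nu$ give
$$E:=\mathbb E_\nu(|\phi\cdot x|-3\Delta)_+=O(\gamma\Delta).$$

By John's theorem [22], applied modulo the kernel of the seminorm, $\nu$ can be chosen so that $\|y\|^2\le d\,\mathbb E_\nu(\phi\cdot y)^2$ for all $y$. Also
$$(\phi\cdot x)^2\le9\Delta^2+2\|x\|(|\phi\cdot x|-3\Delta)_+ .$$
Therefore $\|x\|^2\le9d\Delta^2+2dE\|x\|$, which gives $\|x\|\le3\sqrt d\,\Delta+2dE$.

For the Euclidean norm, take $\nu$ uniform on $\{\pm1/\sqrt d\}^d$. Khintchine's inequality gives $\|x\|_2\le\sqrt{2d}\,\mathbb E|\phi\cdot x|\le\sqrt{2d}\,(3\Delta+E)$. For the maximum norm, take $\nu$ uniform on the signed basis vectors, which gives $\|x\|_\infty\le3\Delta+dE$.

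In every case the diameter bound follows from $w-w'=(\bar w-\bar w')/(1-\tau)$. □

With the seminorm $\|\cdot\|_D$, the set $\bigcup_{w\in\mathcal R}\mathcal I_w$ is a $(3\,\mathrm{diam}\,\mathcal R)$-approximation. So Theorem 3 also gives a guarantee for the query when $\delta$ is too large for Theorem 1, and it does so for all $\epsilon$ at once.

### B. A Matching Lower Bound

**Theorem 4.** *Let $\delta=0$ and $q\ge d\ge4$. There are a database of size $\mathrm{poly}(q)$, a slack $\tau=1/\mathrm{poly}(q)$ and a user with the following property. After any $q$ questions about real tuples, of any size, the feasible region satisfies*
$$\mathrm{diam}\,\mathcal R=\Omega\!\left(\sqrt{d/\log q}+d^2/q\right)\Delta_\tau$$
*in the seminorm $\|\cdot\|_D$.*

*Proof.* For $v\in U$, put $z_i(v)=d(v_{2i-1}-v_{2i})$ for $i\le\lfloor d/2\rfloor$. Every $z$ with $\|z\|_1\le d$ arises in this way. Let $\mathcal F$ and $\mathcal G$ be sets of linear forms in $z$ with coefficients in $[-1,1]$. We regard each form $F$ also as a function of $v$, and write $F(v)=d\,\hat F\cdot v$ with $\hat F\in[-1,1]^d$.

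Create $L=d|\mathcal F|+|\mathcal G|$ levels, one for each $(F,b)\in\mathcal F\times\{1,\dots,d\}$ and one for each $G\in\mathcal G$. Let $\xi=1/(4L+4)$, and give level $j$ the base point $o_j=4j\xi\mathbf 1$.

- The level of $(F,b)$ contains $o_j$ and $o_j+\frac{\xi}{2d}(\hat F-\frac bd\mathbf 1)$.
- The level of $G$ contains only $o_j+\xi\hat G$.

All tuples lie in $[0,1]^d$, and every user prefers higher levels to lower ones. Within the level of $(F,b)$, the utility difference is $\xi(F(v)-b)/(2d^2)$.

Set $\tau=\xi/(8d^2)$. Then $\tau$-confusable users satisfy
$$|F(v)_+-F(w)_+|\le2\qquad\text{for all }F\in\mathcal F, \tag{4}$$
since otherwise some $b$ lies between $F(v)$ and $F(w)$ at distance at least $1/2$ from each.

Measure distances in units of $\xi/d$. The level of $G$ contributes $|G(v)-G(w)|$ to the maximum defining $\|v-w\|_D$. The levels $(F,b)$ contribute at most 1.

Take a user with $z=0$. A question restricts $\mathcal R$ only if its highest level is some $(F,b)$ with both tuples displayed. We then say that it *touches* $F$. At most $q$ forms are touched, and every user with $F\le1$ for all touched forms remains feasible. We give one construction for each term of the bound, and use whichever is stronger.

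*The term $d^2/q$.* Let $k=\lfloor d/4\rfloor$, and call the first $2k$ coordinates of $z$ $x_1,\dots,x_k,y_1,\dots,y_k$. Put $Y_i=y_i-\frac1k\sum_ry_r$. Take $\mathcal F=\{Y_i,\ Y_i\pm x_j:i,j\le k\}$ and $\mathcal G=\{x_j:j\le k\}$. We have
$$(x_j)_+=\max_i\max(Y_i,Y_i+x_j)-\max_iY_i .$$
Both maxima are nonnegative. By (4), $(x_j)_+$ differs by at most 4 between confusable users, and the same holds for $(-x_j)_+$. Hence $\Delta_\tau\le8$.

For some $j$, the set $S=\{i:Y_i+x_j\text{ is touched}\}$ has at most $q/k$ elements. Let $t=k^2/q$. Set $x_j=t$, set $y_i=-t$ for $i\in S$, and set all other coordinates to zero. Then $\|z\|_1\le2k\le d$, and every touched form is at most $t|S|/k\le1$. This user is feasible and at distance at least $k^2/q$.

*The term $\sqrt{d/\log q}$.* Let $k=\lfloor d/2\rfloor$ and $t=\sqrt{6k\ln(q+1)}$. By Hoeffding's inequality and a union bound, there are $f_0,\dots,f_q\in\{\pm1\}^k$ with $|f_i\cdot f_j|\le t$ for $i\ne j$. Take $\mathcal F=\{\pm f_j\cdot z\}$ and $\mathcal G=\{f_j\cdot z\}$. By (4), $\Delta_\tau\le4$.

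For some $j$, neither of the forms $\pm f_j\cdot z$ is touched. A user with $z=f_j/t$ is then feasible and at distance at least $k/t$. □

## VII. Conclusion

For linear utilities and small user error, the limit on real tuples comes from what the database can reveal. Up to the slack $\tau$, a number of questions nearly linear in $d$ and logarithmic in $n$ reaches that limit. On large perturbed databases this gives error-free users the exact answer with high probability. Confining the whole utility vector is more expensive, with a worst-case loss of $\sqrt d+d^2/q$ up to logarithmic factors.

Three questions remain. (1) Can the probes of Algorithm 3 be chosen efficiently? (2) Can Corollary 1 be achieved with a number of questions nearly linear in $d$? (3) Theorem 4 concerns the feasible region. Can a randomized estimate of $u$ that is allowed to fail with small probability avoid the term $d^2/q$?
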